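# Sharp Finite Sample Guarantees for Structural Causal Optimal Transport with Estimated Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural causal optimal transport builds ambiguity sets for distributionally robust optimization from the equations of a causal model. In practice these equations are estimated. The main theorem of Ehyaei, Farnadi and Samadi states, without a rate, that their relaxed distance converges when the estimated equations converge uniformly. We determine when this holds and how fast.

We first prove a two-sided error bound for bijective mechanisms with arbitrary noise. It needs only a moment condition and a mean-square estimation error. For additive noise models whose parent distributions are not purely atomic, we deduce that convergence holds exactly when the non-root noises have finite differential entropy. For any parent distributions and $0<\alpha<1$, the error is $\alpha$-Hölder in the estimation error exactly when the noise satisfies a Hellinger condition of order $\alpha$. For $\alpha>1$ the rate is linear, and at $\alpha=1$ a logarithm appears that cannot be removed in general. The upper bounds come from a multiscale coupling.

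## 1 Introduction

Distributionally robust optimization judges a decision by its worst performance over an ambiguity set, often a Wasserstein ball. When the data follow a structural causal model, such a ball contains many distributions that contradict the model. Ehyaei, Farnadi and Samadi (2025), called EFS below, therefore restrict transport to plans that factor over the noise variables. For computation, they replace this constraint by a relative entropy penalty.

Both the cost and the penalty depend on the structural equations. Theorem 1 of EFS, their *Finite Sample Guarantee*, treats additive noise models with continuous equations and compactly supported distributions. It states that the relaxed distance computed from estimated equations tends to the true one as the supremum-norm error tends to zero. Its proof additionally assumes differentiable densities and an $\ell_p$ cost. Some condition on the noise is needed, because the statement as printed has a two-variable counterexample (Proposition 3(i)). This leaves two questions.

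- **Q1.** For which models does the estimated distance converge?
- **Q2.** How large is its error for a given estimation error?

The difficulty is that optimal plans are usually singular. Even with Gaussian noise, the optimal plan for the true equations can have infinite penalty under arbitrarily accurate estimates. An upper bound therefore requires a new plan with exactly the same marginals.

| | EFS, Theorem 1 | This paper |
|---|---|---|
| Mechanisms | additive, continuous | bijective, measurable (Theorem 1) |
| Distributions | compact support | $2p$ noise moments |
| Estimation error | supremum norm | $L^2$ norm, with bounded $2p$-th moments |
| Condition for convergence | differentiable densities (in the proof) | necessary and sufficient (Corollary 1, Theorem 2) |
| Rate | none | $\delta^\alpha$, $\delta\log(1/\delta)$ or $\delta$, each attained (Theorem 3, Proposition 3) |

*Table 1: Guarantees for the relaxed distance at estimation error $\delta$.*

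**Our Contribution.** Let $\delta$ be the $L^2$ error of the estimated noise variables, and let $\Delta$ be the total correlation that remains among them. For a fixed penalty weight, Theorem 1 places the error in the $p$-th power of the distance between
$$c\Delta-C\delta\qquad\text{and}\qquad C\big(\delta+\Delta+\delta^{1/2}\Delta^{1/4}\big).$$
This answers **Q1**: as $\delta\to0$, the distance converges if and only if $\Delta\to0$. In that case the cluster points of near-optimal plans are optimal. For additive noise, Theorem 2 turns this criterion into an entropy condition. Theorem 3 answers **Q2** and characterizes every Hölder rate below the linear one.

### 1.1 Related Work

The closest result is Theorem 1 of EFS. We know of no earlier rate or converse for it.

**Causal OT.** Cheridito and Eckstein (2023) introduced transport constrained by a causal graph. Bartl and Eckstein (2025) study Wasserstein estimation rates in graphical models. Cao et al. (2026) relax bicausal transport by penalizing its marginal constraints and prove convergence as the penalty grows. These works concern objectives different from the one studied here.

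**Factored OT.** Tran et al. (2021) introduced the penalty used by EFS, for discrete multi-marginal transport.

**Stability of Regularized OT.** Eckstein and Nutz (2022) prove stability of entropic transport by gluing kernels to an optimal plan and applying data processing. González-Sanz and Nutz (2026) treat quadratic regularization. Those penalties measure dependence between source and target. The present penalty measures dependence between nodes, which gluing can increase without bound. We also glue, but must design the kernels to control this increase.

**Couplings and Chaining.** Lemma 1(i) is an explicit inequality of reverse hypercontractive type. See Mossel, Oleszkiewicz and Sen (2013) for resampling kernels, and Kamath (2015) and Liu et al. (2017) for the entropic form. Lemma 1(ii) and the sequential construction follow ideas of Marton (1996). Dyadic decompositions appear in Wasserstein bounds (Fournier and Guillin 2015) and in chained mutual information (Asadi, Abbe and Verdú 2018). Our new ingredient is their combination in Lemma 2.

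**Weak Signals.** Under additive noise, $\Delta$ is the information carried by small inputs through additive channels. Ibragimov and Khas'minskii (1972) and Prelov (1980) give its asymptotics for smooth noise. Continuity of entropy under small independent perturbations is also classical (Linder and Zamir 1994). Lemma 4 supplies the non-asymptotic estimates that we need for rough noise.

## 2 Preliminary Knowledge

**Data Model.** Let $\mathcal X=\mathbb R^{d_1}\times\dots\times\mathbb R^{d_n}$, with the nodes in causal order. Each factor carries an arbitrary norm $|\cdot|$. We describe structural equations $\mathcal F$ by the map $T:\mathcal X\to\mathcal X$ that recovers the noise from the features. This is the map $g^{-1}$ of EFS.

We call $\mathcal F$ a *bijective mechanism* if $T$ is Borel and, for each $i$, $(T_1(x),\dots,T_i(x))$ is a bijective function of $(x_1,\dots,x_i)$ (compare Nasr-Esfahany, Alizadeh and Shah 2023). An *additive noise model* (ANM) is the case
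$$T_i(x)=x_i-f_i(x_{\mathrm{pa}(i)}).$$
A law $\mathbb P$ is *$\mathcal F$-compatible* if $T_\#\mathbb P$ is a product over the nodes.

**Relaxed Structural Causal OT.** The total correlation of random elements $N_1,\dots,N_n$ is
$$\mathrm{TC}(N_1,\dots,N_n)=\mathrm{KL}\Big(\mathcal L(N)\,\Big\|\,\bigotimes_i\mathcal L(N_i)\Big)=\sum_{i}I(N_{<i};N_i).$$
Fix $p\ge1$ and $\varepsilon>0$. Relative entropy is invariant under Borel bijections, so the relaxed distance of EFS is given by
$$W^{\mathcal F_\varepsilon}(\mathbb P,\mathbb Q)^p=\inf_{\pi\in\Pi(\mathbb P,\mathbb Q)}\Big\{\sum_i\mathbb E|T_i(X)-T_i(Y)|^p+\varepsilon\,\mathrm{TC}\big((T_i(X),T_i(Y))_{i\le n}\big)\Big\},\tag{1}$$
where $(X,Y)\sim\pi$.

**Estimated Equations.** Let $\hat{\mathcal F}$ be a second bijective mechanism, with map $\hat T$ and the same causal order. For $X\sim\mathbb P$ and $Y\sim\mathbb Q$, put
$$U=T(X),\quad V=T(Y),\quad \hat U=\hat T(X),\quad \hat V=\hat T(Y).$$
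The laws of their $i$-th components are $\mu_i,\nu_i,\hat\mu_i,\hat\nu_i$. We compare
$$R=W^{\mathcal F_\varepsilon}(\mathbb P,\mathbb Q)^p\qquad\text{and}\qquad\hat R=W^{\hat{\mathcal F}_\varepsilon}(\mathbb P,\mathbb Q)^p.$$
As in the proof of EFS, $\hat R$ uses $\hat T$ in both the cost and the penalty.

The distances themselves differ by at most $|\hat R-R|^{1/p}$. If $\mathbb P\ne\mathbb Q$, then $R>0$, and small errors in $R$ and in $R^{1/p}$ are comparable. In that case the rates below hold unchanged for the distance.

## 3 A Two-Sided Finite Sample Guarantee

**Assumption 1.**

(i) $\mathbb P$ and $\mathbb Q$ are $\mathcal F$-compatible.

(ii) All of $U_i,V_i,\hat U_i,\hat V_i$ have $L^{2p}$ norm at most $M$.

This holds under the hypotheses of EFS, with one $M$ for all estimates of supremum-norm error at most one. In this section $C$ depends only on $n$, $p$, $M$ and the normed spaces. We write $\kappa=\max\{1,\varepsilon\}$.

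**Definition 1 (Estimation Error and Residual Dependence).**
$$\delta=\max_i\max\big\{\|\hat U_i-U_i\|_2,\ \|\hat V_i-V_i\|_2\big\},\qquad \Delta=\mathrm{TC}(\hat U)+\mathrm{TC}(\hat V)\in[0,\infty].$$

The first proposition separates the cost from the penalty. Here $W_p$ is the ordinary Wasserstein distance, and part (i) is its usual tensorization.

**Proposition 1.** *Let Assumption 1 hold, and put $R^0=\sum_iW_p(\hat\mu_i,\hat\nu_i)^p$. Then:*

(i) $R=\sum_iW_p(\mu_i,\nu_i)^p$;

(ii) $|R^0-R|\le C\delta$;

(iii) $\hat R\ge R^0+\varepsilon\Delta/2$.

For the upper bound we measure how much dependence is visible at each resolution. In dimension $d$, let $Z$ have density $\zeta(z)\propto(1+|z|)^{-(d+2p+1)}$ and be independent of all other variables. Then $\|Z\|_{2p}<\infty$. Define
$$\Delta(\sigma)=\sum_i\Big[I(\hat U_{<i};\hat U_i+\sigma Z)+I(\hat V_{<i};\hat V_i+\sigma Z)\Big].$$

**Proposition 2 (Multiscale Bound).** *Under Assumption 1,*
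$$\hat R-R\le C\Big(\delta+\kappa\Delta+\sqrt\kappa\sum_{j\ge1}\sqrt{2^{-j}\Delta(2^{-j})}\Big).$$

Coarse resolutions see little dependence because $\delta$ is small. At fine resolutions, correcting the dependence moves mass only a short distance. Balancing the two effects gives the main result.

**Theorem 1 (Two-Sided Finite Sample Guarantee).** *Under Assumption 1,*
$$\frac\varepsilon2\,\Delta-C\delta\ \le\ \hat R-R\ \le\ C\Big(\delta+\kappa\Delta+\sqrt{\kappa\delta}\;\Delta^{1/4}\Big).$$

The theorem assumes no density and no continuity. Proposition 3(iii) shows that its last term is needed. It also yields convergence of plans.

**Corollary 1.** *Fix $\mathcal F,\mathbb P,\mathbb Q,\varepsilon$. Consider a sequence of estimates that satisfy Assumption 1 with a common $M$ and have $\delta\to0$. Then $\hat R\to R$ if and only if $\Delta\to0$.*

*In that case, let $\pi_k$ come within $o(1)$ of the infimum in the $k$-th estimated problem. Then the sequence $(T\times T)_\#\pi_k$ is tight, and each of its cluster points is a product of optimal plans between $\mu_i$ and $\nu_i$.*

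## 4 Exact Conditions and Rates in Additive Noise Models

Now let $\mathcal F$ and $\hat{\mathcal F}$ be ANMs on the same graph, and put $e_i=f_i-\hat f_i$. Assumption 1 remains in force. We fix $\mathcal F,\mathbb P,\mathbb Q,\varepsilon$, and constants may depend on them. For $0<t\le1$, let
$$\Omega(t)=\sup\big\{|\hat R-R|:\ \text{each $e_i$ is continuous and }\|e_i\|_\infty\le t\big\}.$$
The conclusion of the EFS theorem implies $\Omega(t)\to0$. We prove the lower bounds for this narrow class of errors. Part (i) of each theorem below covers all measurable errors allowed by Assumption 1.

**Definition 2 (Active Noise).** The law $\mu_i$ is *active* if $X_{\mathrm{pa}(i)}$ is not almost surely constant. The law $\nu_i$ is active if $Y_{\mathrm{pa}(i)}$ is not almost surely constant. In particular, root noises are never active.

Let $h$ denote differential entropy, with $h=-\infty$ for laws without a density.

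**Theorem 2 (Entropy Criterion).**

(i) *If every active noise law has $h>-\infty$, then $\hat R\to R$ as $\delta\to0$ with $M$ fixed.*

(ii) *If some noise law has $h=-\infty$ and the law of its parent vector is not purely atomic, then $\Omega(t)=\infty$ for every $t$.*

Thus, when no parent vector is purely atomic, the guarantee holds exactly when all non-root noises have finite entropy. Part (i) covers every bounded noise density, and so includes the setting of the proof in EFS.

Rates depend on how quickly the noise law changes under translation.

**Definition 3 (Hellinger Regularity).** Let $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$ and $\omega_\mu(a)=H^2(\mu(\cdot-a),\mu)$. For $0<\alpha\le2$, write $\mu\in\mathcal H^\alpha$ if $\omega_\mu(a)\le L|a|^\alpha$ for some $L$ and all $a$.

Since $\omega_\mu\le2$, these classes shrink as $\alpha$ grows. Gaussian and Laplace laws lie in $\mathcal H^2$. Densities of bounded variation lie in $\mathcal H^1$. A Gamma law of shape $\alpha<1$ has $\omega_\mu(a)\asymp|a|^\alpha$ near zero.

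**Theorem 3 (Sharp Rates).**

(i) *If every active noise law lies in $\mathcal H^\alpha$ and $\delta\le1$, then*
$$|\hat R-R|\le C\begin{cases}\delta^\alpha,&0<\alpha<1,\\ \delta\,(1+\log(1/\delta)),&\alpha=1,\\ \delta,&1<\alpha\le2.\end{cases}$$

(ii) *For every active noise law $\mu$ there is $c>0$ such that*
$$\Omega(t)\ge c\sup_{|a|\le t}\omega_\mu(a)-Ct.$$
*Consequently, for $0<\alpha<1$, we have $\Omega(t)=O(t^\alpha)$ if and only if every active noise law lies in $\mathcal H^\alpha$. Also, $\Omega(t)\to0$ forces every active noise law to have a density.*

(iii) *If all noise laws have compact support and the active ones have densities of bounded variation on $\mathbb R^{d_i}$, then $\Omega(t)\le Ct$.*

Part (iii) includes uniform noise on a box and all compactly supported $C^1$ noise densities.

The bounds are deterministic, so they apply to any estimator, with $\delta$ computed for the fitted equations held fixed. For example, take linear equations with centred noise and nonsingular parent covariances under $\mathbb P$. Least squares on $N$ observations from $\mathbb P$ gives $\delta=O_P(N^{-1/2})$, and Assumption 1(ii) holds with a fixed $M$ with probability tending to one. The error of $\hat R$ is then $O_P(N^{-1/2})$ if $\alpha>1$, and $O_P(N^{-\alpha/2})$ if $\alpha<1$.

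## 5 Two-Variable Examples

The remaining sharpness claims need only two scalar variables and the edge $1\to2$. In each example $f_1=f_2=\hat f_1=0$ and $\hat f_2=-e$, where $e$ is continuous and $\|e\|_\infty\le t$.

**Proposition 3.**

(i) ***Failure without a noise condition.*** *Let $\mathbb P=\mathbb Q=\mathrm{Unif}[0,1]\otimes\mathrm{Unif}\{0,1\}$ and $e(x)=t\min\{|x|,1\}$. Then $R=0$ and $\hat R=\infty$ for all $0<t<1$.*

(ii) ***The linear rate.*** *Let $\mathbb P=\mathcal N((1,1),\mathrm{Id})$, $\mathbb Q=\mathcal N(0,\mathrm{Id})$ and $e=t\tanh$. Then $\hat R-R\ge ct$ for every $p$ and $\varepsilon$.*

(iii) ***The mixed term.*** *Let $p=2$, $\mathbb P=\mathcal N(0,s^2\mathrm{Id})$, $\mathbb Q=\mathcal N(0,\mathrm{Id})$ and $e(x)=t\sin(x/s)$. If $0<t\le s\le1/4$ and $t\le\varepsilon/1600$, then $\Delta\le t^2/s^2$ and*
$$\hat R-R\ \ge\ \frac{\sqrt\varepsilon\,t}{40\sqrt s}\ \ge\ \frac1{40}\sqrt{\varepsilon\delta}\;\Delta^{1/4}.$$

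(iv) ***The logarithm.*** *For $p=1$ there are compactly supported $\mathbb P,\mathbb Q$ whose active noise laws lie in $\mathcal H^1$ and for which $\Omega(t)\ge c\sqrt\varepsilon\,t\log(1/t)$ for all small $t$.*

Example (i) satisfies the printed hypotheses of the EFS theorem, though not the density assumption added in its proof. In (iii), the choice $s=\sqrt t$ gives $\delta,\Delta\le t$ and an error of order $t^{3/4}$. Hence no bound of the form $C(\delta+\Delta)$ holds under Assumption 1.

## 6 Discussion and Limitations

The stability of the relaxed distance is governed by the dependence left in the estimated noise. With discrete active noise, accurate equations are not enough. If only the value $R$ is wanted, Proposition 1 shows that $R^0$ is a stable substitute for all noise laws. Its plan, however, need not couple $\mathbb P$ and $\mathbb Q$.

As in the EFS theorem, $\mathbb P$ and $\mathbb Q$ are population laws and only the equations are estimated. We assume that the causal order is known. Our results concern the infimum in (1), which a local optimization method may miss.

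Two boundary cases are not characterized by a condition on the noise alone. The first is a noise density with $h=-\infty$ whose parents are purely atomic, although Corollary 1 still applies there. The second is the exact class of models with a linear rate. In particular, we show that the logarithm at $\alpha=1$ is necessary only for $p=1$.

## References

- Asadi, A. R.; Abbe, E.; and Verdú, S. 2018. Chaining mutual information and tightening generalization bounds. *NeurIPS*.
- Bartl, D.; and Eckstein, S. 2025. Fast Wasserstein rates for estimating probability distributions of probabilistic graphical models. arXiv:2510.09270.
- Cao, H.; Hoekstra, J.; Xu, R.; Xu, Y.; and Zhang, R. 2026. Scalable bi-causal optimal transport via KL relaxation and policy gradients. arXiv:2605.17271.
- Cheridito, P.; and Eckstein, S. 2023. Optimal transport and Wasserstein distances for causal models. arXiv:2303.14085.
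- Eckstein, S.; and Nutz, M. 2022. Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. *SIAM J. Math. Anal.* 54.
- Ehyaei, A.-R.; Farnadi, G.; and Samadi, S. 2025. Designing ambiguity sets for distributionally robust optimization using structural causal optimal transport. arXiv:2510.00599.
- Fournier, N.; and Guillin, A. 2015. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* 162.
- González-Sanz, A.; and Nutz, M. 2026. Stability of quadratically regularized optimal transport. arXiv:2605.27883.
- Ibragimov, I. A.; and Khas'minskii, R. Z. 1972. Weak signal transmission in a memoryless channel. *Problems Inform. Transmission* 8(4): 290–299.
- Kamath, S. 2015. Reverse hypercontractivity using information measures. *Allerton Conference*.
- Linder, T.; and Zamir, R. 1994. On the asymptotic tightness of the Shannon lower bound. *IEEE Trans. Inform. Theory* 40.
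- Liu, J.; Courtade, T. A.; Cuff, P.; and Verdú, S. 2017. Information-theoretic perspectives on Brascamp–Lieb inequality and its reverse. arXiv:1702.06260.
- Marton, K. 1996. A measure concentration inequality for contracting Markov chains. *Geom. Funct. Anal.* 6.
- Mossel, E.; Oleszkiewicz, K.; and Sen, A. 2013. On reverse hypercontractivity. *Geom. Funct. Anal.* 23(3): 1062–1097.
- Nasr-Esfahany, A.; Alizadeh, M.; and Shah, D. 2023. Counterfactual identifiability of bijective causal models. *ICML*.
- Polyanskiy, Y.; and Wu, Y. 2025. *Information Theory: From Coding to Learning*. Cambridge University Press.
- Prelov, V. V. 1980. Asymptotic behavior of the capacity of a continuous channel with large smooth noise. *Problems Inform. Transmission* 16(2): 81–92.
- Tran, Q. H.; Janati, H.; Redko, I.; Flamary, R.; and Courty, N. 2021. Factored couplings in multi-marginal optimal transport via difference of convex programming. arXiv:2110.00629.

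## A Appendix

**Notation.** We write $\mathcal L(\xi)$ for the law of $\xi$, $\|\xi\|_q$ for its $L^q$ norm, and $x_+=\max\{x,0\}$. Throughout, $\sigma_j=2^{-j}$. Constants may change from line to line.

### A.1 Supplementary Preliminary Knowledge

We use the following standard facts (Polyanskiy and Wu 2025). Relative entropy satisfies the chain rule and data processing, and it is jointly convex and weakly lower semicontinuous. It dominates both $H^2(\mu,\nu)$ and $\frac12\|\mu-\nu\|_1^2$ (Pinsker's inequality). The distance $H$ also satisfies data processing. Mutual information is concave in the input law of a fixed channel.

**Comparison with a fixed law.** For every probability measure $\Gamma$,
$$\mathbb E\,\mathrm{KL}(\mathcal L(\xi\mid\Theta)\|\Gamma)=I(\Theta;\xi)+\mathrm{KL}(\mathcal L(\xi)\|\Gamma)\ \ge\ I(\Theta;\xi).\tag{2}$$

**Entropy.** For $\xi\in L^2$, the entropy $h(\xi)$ equals a constant plus half the Euclidean second moment, minus the relative entropy to the standard Gaussian. Lower semicontinuity therefore gives
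$$\xi_k\to\xi\text{ in }L^2\quad\Longrightarrow\quad\limsup_kh(\xi_k)\le h(\xi).\tag{3}$$
Let $A,\xi\in L^2$ be independent. Applying (2) with Gaussian $\Gamma$ gives $h(A+\xi)\ge h(\xi)$, and
$$I(A;A+\xi)=h(A+\xi)-h(\xi)\qquad\text{whenever }h(A+\xi)>-\infty.\tag{4}$$
This includes the case $h(\xi)=-\infty$.

**Scalar inequalities.** Put $\ell(x|y)=x\log(x/y)-x+y\ge0$, with $\ell(0|0)=0$. For $y>0$ we have $\ell(x|y)=\int_y^x\frac{x-u}{u}\,du$. This formula and $\log u\le u-1$ give
$$\frac{(x-1)^2}{2\max\{x,1\}}\le\ell(x|1),\qquad \ell(x|y)\le\frac{(x-y)^2}{y}.\tag{5}$$
The ratio $\ell(x|1)/(\sqrt x-1)^2$ extends continuously to $[0,\infty)$ and is asymptotic to $\log x$. Hence
$$d\mu/d\nu\le K\quad\Longrightarrow\quad\mathrm{KL}(\mu\|\nu)\le C(1+\log K)\,H^2(\mu,\nu).\tag{6}$$

**Translation.** If $\omega_\mu(a)\to0$ as $a\to0$, then the mollifications of $\mu$ converge to $\mu$ in total variation, so $\mu$ has a density.

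## B Supplementary: Proof Section

### B.1 Proof of Proposition 1

(i) Every plan in (1) costs at least $\sum_iW_p(\mu_i,\nu_i)^p$. The product of nodewise optimal plans, mapped back by $T^{-1}\times T^{-1}$, attains this cost with zero penalty.

(ii) Take any joint law under which $(U_i,\hat U_i)$ and $(V_i,\hat V_i)$ have their given laws. The inequality $|a^p-b^p|\le p(a+b)^{p-1}|a-b|$ and Cauchy–Schwarz give
$$\mathbb E\Big||\hat U_i-\hat V_i|^p-|U_i-V_i|^p\Big|\le2p(4M)^{p-1}\delta.\tag{7}$$
By gluing, an optimal plan for either $(\mu_i,\nu_i)$ or $(\hat\mu_i,\hat\nu_i)$ extends to such a joint law. This proves both directions of (ii).

(iii) In the estimated problem, every plan costs at least $R^0$. By data processing, its total correlation is at least $\max\{\mathrm{TC}(\hat U),\mathrm{TC}(\hat V)\}\ge\Delta/2$. ∎

### B.2 Proof of Proposition 2

We replace each estimated noise variable by a nearby copy that is independent of the earlier nodes, and then transport the copies optimally. The variable and its copy must jointly reveal little about the earlier nodes.

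We begin with a single step. Let $m$ be a probability measure, $\phi$ a probability density with respect to $m$, and $\lambda\in(0,1]$. Put
$$k=\min\{\phi,1-\lambda\},\qquad r=\phi-k,\qquad s=1-k,\qquad b=\int r\,dm=\int s\,dm\ge\lambda.$$
With probability $1-b$, draw $S=S'$ from $k\,m/(1-b)$. Otherwise declare a *split*, and draw $S\sim r\,m/b$ and $S'\sim s\,m/b$ independently. Then $S\sim\phi m$ and $S'\sim m$. Let $\Lambda_\phi$ be the law of $(S,S',\mathbf 1_{\rm split})$.

**Lemma 1.** *Suppose that $K=\mathrm{KL}(\phi m\|m)$ is finite. Then:*

(i) $\mathrm{KL}(\Lambda_\phi\|\Lambda_1)\le3K/\lambda$;

(ii) *if $w\ge0$ is a function of $S$ alone or of $S'$ alone, then $\mathbb E[w\mathbf 1_{\rm split}]\le(\lambda+\sqrt{2K})\|w\|_2$.*

**Proof.** (i) Treating the two events separately,
$$\begin{aligned}\mathrm{KL}(\Lambda_\phi\|\Lambda_1)&=\int\Big(k\log\frac k{1-\lambda}+r\log\frac r\lambda+s\log\frac s\lambda\Big)dm-b\log\frac b\lambda\\&=\int\big[\ell(k|1-\lambda)+\ell(r|\lambda)+\ell(s|\lambda)\big]dm-\ell(b|\lambda).\end{aligned}$$
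Since $K=\int\ell(\phi|1)\,dm$, it suffices to bound the bracket by $3\ell(\phi|1)/\lambda$. There are three cases.

- If $\phi=1+x$ with $x\ge0$, the bracket is $\ell(\lambda+x|\lambda)=\int_0^x\frac{x-y}{\lambda+y}dy$. This is at most $\ell(\phi|1)/\lambda$, because $\lambda+y\ge\lambda(1+y)$.
- If $\phi=1-x$ with $0\le x\le\lambda$, the bracket is $\ell(\lambda-x|\lambda)\le x^2/\lambda\le2\ell(\phi|1)/\lambda$, by (5).
- If $\phi=1-x$ with $\lambda<x\le1$, the bracket is $\ell(\phi|1-\lambda)+\lambda+\ell(x|\lambda)$. The first term is at most $\ell(\phi|1)$, because $\ell(\phi|y)$ increases in $y\ge\phi$. By (5), the other two sum to at most $(\lambda^2+(x-\lambda)^2)/\lambda\le x^2/\lambda\le2\ell(\phi|1)/\lambda$.

(ii) Given $S$, a split has probability $r/\phi\le\lambda+(1-1/\phi)_+$. Given $S'$, it has probability $s\le\lambda+(1-\phi)_+$. By (5),
$$\int(1-1/\phi)_+^2\,\phi\,dm\le2K,\qquad\int(1-\phi)_+^2\,dm\le2K.$$
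Cauchy–Schwarz finishes the proof. ∎

**Definition 4 (Decoupling).** Let $q=2p/(p-1)$, with $q=\infty$ for $p=1$. Let $(\Theta,\xi)$ be a pair of random vectors. A random vector $\xi'$, defined jointly with a copy of this pair, is a *$B$-decoupling* of it if:

- **(D1)** $\xi'$ has the law of $\xi$ and is independent of $\Theta$;
- **(D2)** $\varepsilon I(\Theta;\xi,\xi')\le B$;
- **(D3)** $\mathbb E|\xi-\xi'|^p\le B$, and $\mathbb E[w(\xi')|\xi-\xi'|]\le B\|w(\xi')\|_q$ for every $w\ge0$ with $w(\xi')\in L^q$.

**Lemma 2.** *Suppose that $\|\xi\|_{2p}\le M$ and $I_*=I(\Theta;\xi)<\infty$. Then $(\Theta,\xi)$ has a $CB$-decoupling, where*
$$B=\kappa I_*+\sum_{j\ge1}\sqrt{\kappa\sigma_j\,I(\Theta;\xi+\sigma_jZ)}.$$

**Proof.** If $I_*=0$, take $\xi'=\xi$. Otherwise choose $J\ge1$ with $\sigma_J\le I_*$.

*Step 1: reveal $\xi$ from coarse to fine.* With independent copies $Z^{(j)}$ of $Z$, define
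$$S_J=\xi,\qquad S_j=S_{j+1}+\sigma_jZ^{(j)}\quad(1\le j<J),\qquad S_0=0.$$
Then
$$\|S_J-S_{j-1}\|_{2p}\le C\sigma_j\qquad(1\le j\le J),\tag{8}$$
where the case $j=1$ uses the moment bound on $\xi$.

Put $I_j=I(\Theta;S_j\mid S_{<j})$. The chain rule gives $\sum_jI_j=I_*$. For $j<J$, data processing gives
$$I_j\le I(\Theta;S_{\le j})=I(\Theta;S_j)\le I(\Theta;\xi+\sigma_jZ).$$
Also $\sqrt{\kappa\sigma_JI_J}\le\kappa I_*$. Therefore
$$\sum_{j\le J}\sqrt{\kappa\sigma_jI_j}\le B.\tag{9}$$

Let $m_j(\cdot\mid s_{<j})$ be the conditional law of $S_j$ given $S_{<j}$. Since $I_j<\infty$, its conditional law given $(\Theta,S_{<j})$ has a jointly measurable density $\phi_j$ with respect to $m_j$. We set $\phi_j=1$ on the exceptional null set of histories. Let $K_j$ be $\mathrm{KL}(\phi_jm_j\|m_j)$ evaluated at $(\Theta,S_{<j})$, so that $\mathbb EK_j=I_j$.

*Step 2: couple two paths.* Put
$$\lambda_j=\min\{1,\sqrt{\kappa I_j/\sigma_j}\}.$$
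Given $\Theta$, generate paths $S$ and $S'$ from $S_0=S_0'=0$. Until a split occurs, perform step $j$ by the coupling of Lemma 1 with $(m_j,\phi_j,\lambda_j)$. Let $\tau\in\{1,\dots,J,\infty\}$ be the step of the split. After it, the paths move independently along their own histories, $S$ with the kernels $\phi_jm_j$ and $S'$ with the kernels $m_j$.

If $I_j=0$, we take $\phi_j=1$ and allow no split at step $j$. Such steps contribute nothing below and are omitted from the sums.

Let $\mathcal A_j$ be the joint history through step $j$, including $\Theta$ and the split indicators. Given $\mathcal A_{j-1}$, we always have $S_j\sim\phi_jm_j(\cdot\mid S_{<j})$ and $S_j'\sim m_j(\cdot\mid S'_{<j})$. Hence $(\Theta,S)$ has the law from Step 1, while $S'$ has the law of $S$ and is independent of $\Theta$. Put $\xi=S_J$ and $\xi'=S_J'$. This proves (D1).

*Step 3: information.* Let $\Gamma$ be the law of $(S,S',\tau)$ when every $\phi_j$ is replaced by $1$ and the $\lambda_j$ are kept. It does not depend on $\Theta$.

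Compare $\mathcal L(S,S',\tau\mid\Theta)$ with $\Gamma$ step by step. On $\{\tau\ge j\}$, the conditional relative entropy of step $j$ is at most $3K_j/\lambda_j$ by Lemma 1(i). On $\{\tau<j\}$ it equals $K_j$. By (2), the chain rule and (9),
$$\kappa I(\Theta;\xi,\xi')\le3\sum_j\frac{\kappa I_j}{\lambda_j}\le3\sum_j\Big(\kappa I_j+\sqrt{\kappa\sigma_jI_j}\Big)\le6B.$$
This proves (D2).

*Step 4: displacement.* Let $w\ge0$ be a function of the path $S$ alone. Given $\mathcal A_{j-1}$, the variable $\mathbb E[w\mid\mathcal A_j]$ is a function of $S_j$ alone. Apply Lemma 1(ii) conditionally on $\mathcal A_{j-1}$, followed by Jensen and Cauchy–Schwarz:
$$\mathbb E[w\mathbf 1_{\tau=j}]\le\mathbb E\Big[(\lambda_j+\sqrt{2K_j})\,\mathbb E[w^2\mid\mathcal A_{j-1}]^{1/2}\Big]\le\beta_j\|w\|_2,\qquad\beta_j:=\lambda_j+\sqrt{2I_j}.\tag{10}$$
The same argument applies to functions of the path $S'$ alone.

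On $\{\tau=\infty\}$ we have $\xi=\xi'$. On $\{\tau=j\}$ we have $S_{j-1}=S'_{j-1}$, so
$$|\xi-\xi'|\le|S_J-S_{j-1}|+|S_J'-S_{j-1}'|.$$
Thus (8) and (10) give $\mathbb E[|\xi-\xi'|^p\mathbf 1_{\tau=j}]\le C\sigma_j^p\beta_j$. For $p>1$, Hölder's inequality and (10), applied to $w(\xi')^{p/(p-1)}$, give
$$\mathbb E\big[w(\xi')|\xi-\xi'|\mathbf 1_{\tau=j}\big]\le\|w(\xi')\|_q\,\beta_j^{1-1/p}\,(C\sigma_j^p\beta_j)^{1/p}\le C\sigma_j\beta_j\|w(\xi')\|_q.$$
For $p=1$ this bound is immediate. Finally, $2\sigma_j\le1\le\kappa$ and (9) imply
$$\sum_j\sigma_j^p\beta_j\le\sum_j\sigma_j\beta_j\le2\sum_j\sqrt{\kappa\sigma_jI_j}\le2B.$$
Summing over $j$ proves (D3). ∎

**Lemma 3.** *Let Assumption 1 hold. Suppose that each of the $2n$ pairs $(\hat U_{<i},\hat U_i)$ and $(\hat V_{<i},\hat V_i)$ has a $B$-decoupling. Then $\hat R\le R^0+CB$. If all $\hat U_i,\hat V_i$ are bounded by $M$, it suffices to have (D3) with $q=\infty$.*

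**Proof.** Call the decouplings $U_i'$ and $V_i'$. Let $\mathsf K_i$ be the conditional law of $\hat U_i$ given $(\hat U_{<i},U_i')$, and let $\bar{\mathsf K}_i$ be its conditional law given $U_i'$ alone. Define $\mathsf L_i$ and $\bar{\mathsf L}_i$ in the same way for $\hat V_i$. Let $\gamma_i$ be an optimal plan for $W_p(\hat\mu_i,\hat\nu_i)$.

For $i=1,\dots,n$, first draw $(U_i',V_i')\sim\gamma_i$ independently of everything drawn earlier. Then draw $\hat U_i$ and $\hat V_i$ conditionally independently from $\mathsf K_i$ and $\mathsf L_i$.

By (D1) and induction, $(\hat U_{<i},\hat U_i,U_i')$ has the law given by its decoupling, and likewise for $\hat V$. Hence $(\hat T^{-1}(\hat U),\hat T^{-1}(\hat V))$ couples $\mathbb P$ and $\mathbb Q$.

*Penalty.* Given $(\hat U_{<i},\hat V_{<i})$, the law of $(U_i',V_i',\hat U_i,\hat V_i)$ is $\gamma_i\otimes\mathsf K_i\otimes\mathsf L_i$. Use (2) with the fixed law $\gamma_i\otimes\bar{\mathsf K}_i\otimes\bar{\mathsf L}_i$:
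$$I(\hat U_{<i},\hat V_{<i};\hat U_i,\hat V_i)\le I(\hat U_{<i};\hat U_i\mid U_i')+I(\hat V_{<i};\hat V_i\mid V_i')\le2B/\varepsilon.$$
The penalty is therefore at most $2nB$.

*Cost.* Put $D_0=|U_i'-V_i'|$, $D_1=|\hat U_i-U_i'|$ and $D_2=|\hat V_i-V_i'|$. Then
$$|\hat U_i-\hat V_i|^p\le D_0^p+C\big(D_0^{p-1}(D_1+D_2)+D_1^p+D_2^p\big).$$
Given $U_i'$, the variables $D_1$ and $V_i'$ are independent. The function $w(U_i')=\mathbb E[D_0^{p-1}\mid U_i']$ has $L^q$ norm at most $(2M)^{p-1}$. In the bounded case this also holds for $q=\infty$. So (D3) gives $\mathbb E[D_0^{p-1}D_1]\le CB$, and the same argument applies to $D_2$. The cost at node $i$ is thus at most $W_p(\hat\mu_i,\hat\nu_i)^p+CB$. ∎

To prove Proposition 2 we may assume $\Delta<\infty$. Each of the $2n$ pairs has $I_*\le\Delta$ and $I(\Theta;\xi+\sigma Z)\le\Delta(\sigma)$. Lemmas 2 and 3 and Proposition 1(ii) give the claim. ∎

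### B.3 Proof of Theorem 1

Part (i) of the next lemma is used here. The other parts are used for Theorem 3.

**Lemma 4.**

(i) $\mathrm{KL}(\zeta(\cdot-a)\|\zeta)\le C|a|^2$ *for all $a$.*

*Now let $\xi\in L^2$ have a law in $\mathcal H^\alpha$, with $0<\alpha<2$, and let $A\in L^2$ be independent of $\xi$. Then, with $C$ independent of $A$ and $\sigma$:*

(ii) $I(A;A+\xi+\sigma Z)\le C\|A\|_2^2\,\sigma^{\alpha-2}$ *for all $\sigma>0$;*

(iii) $I(A;A+\xi)\le C\|A\|_2^\alpha$.

**Proof.** For a positive Lipschitz density $g$, put $\mathcal J(g)=\int|\nabla g|^2/g$. Integrating $\nabla\sqrt g$ along segments gives
$$H^2(g(\cdot-a),g)\le C|a|^2\mathcal J(g).$$
The function $\nabla\log\zeta$ is bounded and odd, and
$$\zeta(z-a)\le(1+|a|)^{d+2p+1}\zeta(z).\tag{11}$$

(i) By (6) and (11), the divergence is at most $C(1+\log(1+|a|))\min\{1,|a|^2\}\le C|a|^2$.

(ii) Let $\rho$ and $\rho_\sigma$ be the densities of $\xi$ and $\xi+\sigma Z$. Let $Z'$ be an independent copy of $Z$. Since $\mathbb E\nabla\log\zeta(Z)=0$,
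$$\nabla\rho_\sigma(x)=\sigma^{-1}\,\mathbb E\big[\nabla\log\zeta(Z)\,\big(\rho(x-\sigma Z)-\rho(x-\sigma Z')\big)\big].$$
Write the difference as a difference of squares and apply Cauchy–Schwarz:
$$|\nabla\rho_\sigma(x)|^2\le C\sigma^{-2}\rho_\sigma(x)\,\mathbb E\Big(\sqrt{\rho(x-\sigma Z)}-\sqrt{\rho(x-\sigma Z')}\Big)^2.$$
Dividing by $\rho_\sigma$ and integrating gives $\mathcal J(\rho_\sigma)\le C\sigma^{\alpha-2}\,\mathbb E|Z-Z'|^\alpha\le C\sigma^{\alpha-2}$.

Put $y=|a|/\sigma$. This Fisher information bound and data processing for $H$ give
$$H^2(\rho_\sigma(\cdot-a),\rho_\sigma)\le C\sigma^\alpha\min\{y^2,y^\alpha\}.$$
By (11), the ratio of these two densities is at most $(1+y)^{d+2p+1}$. Since $\alpha<2$, inequality (6) yields
$$\mathrm{KL}(\rho_\sigma(\cdot-a)\|\rho_\sigma)\le C\sigma^\alpha(1+\log(1+y))\min\{y^2,y^\alpha\}\le C\sigma^\alpha y^2.$$
Average over $a=A$ and use (2).

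(iii) Put $F(\sigma)=h(\xi+\sigma Z)$, which is finite. By (4) and part (ii) with input $2\sigma Z'$,
$$F(2\sigma)\le h(\xi+\sigma Z+2\sigma Z')\le F(\sigma)+C\sigma^\alpha.$$
Iteration gives $F(\sigma)\le F(2^{-k}\sigma)+C\sigma^\alpha$, uniformly in $k$. By (3), $F(\sigma)\le h(\xi)+C\sigma^\alpha$. In particular, $h(\xi)$ is finite.

Now take $\sigma=\|A\|_2$, which we may assume positive. By (4) and part (ii) again,
$$h(A+\xi)\le h(A+\xi+\sigma Z)\le F(\sigma)+C\sigma^\alpha\le h(\xi)+C\sigma^\alpha.$$
The claim follows from (4). ∎

We now prove the theorem. The lower bound follows from Proposition 1(ii) and (iii).

For the upper bound, note that $\hat U_{<i}$ is a function of $X_{<i}$ and hence of $U_{<i}$. It is therefore independent of $U_i$. Given $\hat U_{<i}$, the laws of $\hat U_i+\sigma Z$ and $U_i+\sigma Z$ are mixtures of translates of $\mathcal L(\sigma Z)$, taken over the conditional law of $(\hat U_i,U_i)$. The second mixture does not depend on $\hat U_{<i}$. By (2), joint convexity and Lemma 4(i),
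$$I(\hat U_{<i};\hat U_i+\sigma Z)\le C\sigma^{-2}\,\mathbb E|\hat U_i-U_i|^2.$$
The same holds for $\hat V$. Together with data processing, this gives
$$\Delta(\sigma)\le\min\{\Delta,\ C\delta^2/\sigma^2\}.$$

The cases $\delta=0$ and $\Delta\in\{0,\infty\}$ now follow at once from Proposition 2. Otherwise put $\sigma_*=\delta/\sqrt\Delta$. Then
$$\sum_j\sqrt{\sigma_j\Delta(\sigma_j)}\le\sum_{\sigma_j\le\sigma_*}\sqrt{\sigma_j\Delta}+C\sum_{\sigma_j>\sigma_*}\frac\delta{\sqrt{\sigma_j}}\le C\sqrt\delta\,\Delta^{1/4}.$$
Proposition 2 completes the proof. ∎

### B.4 Proof of Corollary 1

The equivalence follows from the two sides of Theorem 1.

Suppose that $\Delta\to0$. The estimated objective of $\pi_k$ tends to $R$, and its cost is at least $R^0\ge R-C\delta$. So its penalty tends to zero and its estimated cost tends to $R$. By (7), its true cost also tends to $R$.

The laws of $(U,V)$ under $\pi_k$ have fixed marginals, so they are tight. Let $\tilde\pi$ be a subsequential limit. By lower semicontinuity its cost is at most $R$, so its marginal at each node is an optimal plan. Since $\delta\to0$, the laws of $(\hat U,\hat V)$ have the same limit. Total correlation is weakly lower semicontinuous, so it vanishes at $\tilde\pi$. Thus $\tilde\pi$ is a product over the nodes. ∎

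### B.5 Proof of Theorem 2

In an ANM we have $\hat U_i=U_i+A_i$, where $A_i=e_i(X_{\mathrm{pa}(i)})$. The variable $A_i$ is a function of $\hat U_{<i}$, and $\hat U_{<i}$ is independent of $U_i$. Therefore
$$I(\hat U_{<i};\hat U_i+\sigma Z)=I(A_i;A_i+U_i+\sigma Z)\qquad(\sigma\ge0).\tag{12}$$
This is zero if $\mu_i$ is not active. The same identity holds for $\hat V$.

(i) For active $\mu_i$, equation (4) gives $I(A_i;A_i+U_i)=h(U_i+A_i)-h(U_i)$. This is nonnegative, and by (3) it tends to zero as $\delta\to0$. The same holds for active $\nu_i$. Hence $\Delta\to0$, and Corollary 1 applies.

(ii) We first prove a general lower bound. Let $e$ be any Borel map into the ball $\{|a|\le t\}$, and put $A=e(X_{\mathrm{pa}(i)})$. Then
$$\Omega(t)\ge\frac\varepsilon2\,I(A;A+U_i)-Ct.\tag{13}$$
To see this, approximate $e$ in probability under the parent law by continuous maps, and retract their values onto the ball. Use these maps as the error at node $i$, with no error elsewhere. Theorem 1 and (12) give (13) for each approximation. Lower semicontinuity of mutual information gives it for $e$.

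By symmetry, suppose that $h(U_i)=-\infty$ and that the law of $X_{\mathrm{pa}(i)}$ has an atomless part of mass $\theta>0$. Choose $e$ to vanish on the atoms and to map the normalized atomless part to the uniform law on the ball. Let $A^0$ be uniform on the ball and independent of $U_i$.

Since $h(A^0+U_i)\ge h(A^0)>-\infty$, equation (4) gives $I(A^0;A^0+U_i)=\infty$. By concavity in the input law,
$$I(A;A+U_i)\ge\theta\,I(A^0;A^0+U_i)=\infty.$$
Now apply (13). ∎

### B.6 Proof of Theorem 3

(i) Since $\mathcal H^2\subset\mathcal H^{3/2}$, we may assume $\alpha<2$. By (12), Lemma 4 and data processing,
$$\Delta\le C\delta^\alpha,\qquad\Delta(\sigma)\le C\min\{\delta^\alpha,\ \delta^2\sigma^{\alpha-2}\}.$$
Splitting the series at $\sigma_j=\delta$ gives
$$\sum_j\sqrt{\sigma_j\Delta(\sigma_j)}\le C\delta^{(1+\alpha)/2}+C\delta\sum_{j\ge1:\ \sigma_j>\delta}\sigma_j^{(\alpha-1)/2}.$$
For $\alpha<1$ the right side is at most $C\delta^{(1+\alpha)/2}\le C\delta^\alpha$. For $\alpha=1$ it is at most $C\delta(1+\log(1/\delta))$, and for $\alpha>1$ it is at most $C\delta$. Proposition 2 gives the stated bound on $\hat R-R$, and Proposition 1 gives $\hat R-R\ge-C\delta$.

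(ii) By symmetry, let $\mu=\mu_i$. Choose a Borel set $E$ with $\theta=\Pr(X_{\mathrm{pa}(i)}\in E)\in(0,1)$, and take $e=a\mathbf 1_E$ with $|a|\le t$. Put $\mu_a=\mu(\cdot-a)$ and $\bar\mu=\theta\mu_a+(1-\theta)\mu$. Using $\mathrm{KL}\ge H^2$ and the triangle inequality for $H$,
$$I(A;A+U_i)=\theta\,\mathrm{KL}(\mu_a\|\bar\mu)+(1-\theta)\,\mathrm{KL}(\mu\|\bar\mu)\ge\tfrac12\min\{\theta,1-\theta\}\,\omega_\mu(a).$$
Now (13) proves the inequality.

If $\Omega(t)=O(t^\alpha)$ with $\alpha<1$, it follows that $\omega_\mu(a)\le C|a|^\alpha$ for small $a$. This extends to all $a$ because $\omega_\mu\le2$. The converse is part (i). If $\Omega(t)\to0$, then $\omega_\mu(a)\to0$ as $a\to0$, so $\mu$ has a density.

(iii) Let $\|e_i\|_\infty\le t\le1$ for all $i$. Then all $\hat U_i,\hat V_i$ are uniformly bounded. By Lemma 3 and Proposition 1, it suffices to find $Ct$-decouplings with $q=\infty$. For an inactive noise law, take $\xi'=\xi$.

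For an active law, write the pair as $(\Theta,\xi)$ with $\xi=\xi_0+A$. Here $A$ is a function of $\Theta$ with $|A|\le t$. The noise $\xi_0$ is independent of $\Theta$ and has a density $\rho$ on $\mathbb R^d$ whose derivative $D\rho$ is a finite measure. Since $H^2(\rho(\cdot-a),\rho)\le\|\rho(\cdot-a)-\rho\|_1\le C|a|$, Lemma 4(iii) gives $I(\Theta;\xi)\le Ct$.

Let $S=\xi+tZ_0$, where $Z_0$ is independent and has a smooth density supported in the unit ball. Let $g$ be the density of $\xi_0+tZ_0$. Given $\Theta$, the density of $S$ is $g(\cdot-A)$. Put
$$\underline g(x)=\min_{|a|\le t}g(x-a),\qquad\eta(x)=\max_{|a|\le t}g(x-a)-\underline g(x),\qquad b=1-\int\underline g>0.$$
The gradient of $g$ is the convolution of $D\rho$ with the density of $tZ_0$. Hence
$$\eta(x)\le Ct^{1-d}\,|D\rho|(\{y:|y-x|\le2t\}),$$
and integration gives $b\le\int\eta\le Ct$.

Given $\Theta$, draw $S=S'$ from $\underline g/(1-b)$ with probability $1-b$. Otherwise draw them independently from
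$$\frac{g(\cdot-A)-\underline g}{b}\qquad\text{and}\qquad\frac{\mathbb E\,g(\cdot-A)-\underline g}{b}.$$
Then $S'$ has the law of $S$ and is independent of $\Theta$. Only the first displayed density depends on $\Theta$, and it is at most $\eta/b$. Replacing it by $\eta/\int\eta$ gives a fixed comparison law, so (2) yields
$$I(\Theta;S,S')\le b\log\frac{\int\eta}{b}\le\int\eta\le Ct.$$

Finally, draw $\xi$ from its original conditional law given $(\Theta,S)$. Independently, draw $\xi'$ from the original conditional law of $\xi$ given $S$, evaluated at $S'$. Then (D1) holds. By the chain rule and (2),
$$I(\Theta;\xi,\xi')\le I(\Theta;S,S')+I(\Theta;\xi\mid S)\le Ct+I(\Theta;\xi)\le Ct,$$
which is (D2). Also $|\xi-S|\le t$ and $|\xi'-S'|\le t$, so $\mathbb E|\xi-\xi'|\le2t+Cb\le Ct$. Since all variables are bounded, this gives (D3) with $q=\infty$. ∎

### B.7 Proof of Proposition 3

**Lemma 5.** *Let $N_1,N_2$ be random elements with $I_*=I(N_1;N_2)<\infty$. Let $a_i,b_i$ be real functions of $N_i$, bounded in absolute value by $K$. Then*
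$$|\mathrm{Cov}(a_1,a_2)-\mathrm{Cov}(b_1,b_2)|\le K\sqrt{2I_*}\,\big(\|a_1-b_1\|_2+\|a_2-b_2\|_2\big).$$

**Proof.** The difference equals $\mathrm{Cov}(a_1-b_1,a_2)+\mathrm{Cov}(b_1,a_2-b_2)$. By Pinsker's inequality, both $\mathbb E[a_2\mid N_1]-\mathbb Ea_2$ and $\mathbb E[b_1\mid N_2]-\mathbb Eb_1$ have $L^2$ norm at most $K\sqrt{2I_*}$. Apply Cauchy–Schwarz to each covariance. ∎

In (iii) and (iv) we apply this lemma to an arbitrary plan with finite penalty, taking $N_i=(\hat U_i,\hat V_i)$. The penalty is then $\varepsilon I_*$.

(i) The variable $\hat U_2=U_2+tX_1$ determines the atomless variable $\hat U_1=X_1$. Hence $\Delta=\infty$, and Proposition 1 gives $R=0$ and $\hat R=\infty$.

(ii) Here $R=2$. The means of $\hat U_2$ and $\hat V_2$ differ by $1+ct$, where $c=\mathbb E\tanh X_1>0$. By Jensen's inequality, $\hat R\ge R^0\ge1+(1+ct)^p\ge R+ct$.

(iii) By (12) and (2), with the noise laws as comparison laws,
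$$\Delta\le\frac{t^2}{2s^2}+\frac{t^2}2\le\frac{t^2}{s^2}.$$
We have $R=2(1-s)^2$, and
$$(u-v)^2=(1-1/s)u^2+(1-s)v^2+s(v-u/s)^2.$$
Also $\mathbb E\hat U_2^2\le s^2+t^2$ and $\mathbb E\hat V_2^2\ge1$. The estimated objective of a plan is therefore at least
$$R-\frac{t^2}s+G+\varepsilon I_*,\qquad G=s\sum_{i=1}^2\mathbb E(\hat V_i-\hat U_i/s)^2.$$

Take $a_i=\sin(\hat U_i/s)$ and $b_i=\sin\hat V_i$. Then $\|a_1-b_1\|_2+\|a_2-b_2\|_2\le\sqrt{2G/s}$.

For a standard normal variable $N$, we have $\mathbb E\sin(N+y)=c_0\sin y$ with $c_0=\exp(-1/2)$, and $\mathbb E\sin^2N=(1-\exp(-2))/2$. Moreover $(\sin y)/y\ge5/6$ for $0<|y|\le1$. Since $\mathbb Ea_1=\mathbb Eb_1=0$, it follows that
$$\mathrm{Cov}(a_1,a_2)=c_0\,\mathbb E\big[\sin N\,\sin\big(\tfrac ts\sin N\big)\big]\ge0.36\,c_0\frac ts,\qquad|\mathrm{Cov}(b_1,b_2)|\le c_0t\le0.25\,c_0\frac ts.$$
The two covariances differ by at least $t/(20s)$. Lemma 5 gives $\sqrt{GI_*}\ge t/(40\sqrt s)$, so
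$$G+\varepsilon I_*\ge2\sqrt{\varepsilon GI_*}\ge\frac{\sqrt\varepsilon\,t}{20\sqrt s}.$$
Since $t/\sqrt s\le\sqrt t\le\sqrt\varepsilon/40$, the term $t^2/s$ is at most half of this bound. This proves the first inequality. The second follows from $\delta\le t$ and $\Delta\le t^2/s^2$.

(iv) Let $X_1$ be uniform on $\{-1,1\}$ and $Y_1$ uniform on $\{-2,2\}$. Define
$$\rho(u)=\Big(1+\frac14\sum_{j\ge1}2^{-j/2}\cos(2\pi2^ju)\Big)\mathbf 1_{[0,1]}(u),\qquad\chi(u)=\sum_{j\ge1}2^{-j/2}\sin(2\pi2^ju).$$
Both series are bounded by $1+\sqrt2$. Both are $\frac12$-Hölder on $\mathbb R$, because
$$\sum_j2^{-j/2}\min\{1,2^j|a|\}\le C|a|^{1/2}.$$
Thus $\rho$ is a probability density with $\rho\ge1/3$ on $[0,1]$, and $\sqrt\rho$ is $\frac12$-Hölder there. Under a shift by $a$, the overlap of the supports and the two end intervals each contribute $O(|a|)$ to $H^2$. So this law lies in $\mathcal H^1$.

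Let $\mu_2=\nu_2$ have density $\rho$, so that $R=1$. Take $e(x)=t\sin(\pi x/2)$. Then $\hat U_2=U_2+tX_1$ and $\hat V_2=V_2$. The estimated objective of a plan equals
$$R+G+\varepsilon I_*,\qquad G=2\Pr(X_1\ne Y_1/2)+\mathbb E|\hat U_2-\hat V_2|.$$

Take $a_1=X_1$, $b_1=Y_1/2$, $a_2=\chi(\hat U_2)$ and $b_2=\chi(\hat V_2)$. Then $\|a_i-b_i\|_2^2\le CG$ and $\mathrm{Cov}(b_1,b_2)=0$. Orthogonality of the cosines gives
$$\mathrm{Cov}(a_1,a_2)=\frac12\int_0^1\big(\chi(u+t)-\chi(u-t)\big)\rho(u)\,du=\frac18\sum_{j\ge1}2^{-j}\sin(2\pi2^jt).$$
In the last sum, each term with $2^jt\le1/4$ is at least $4t$. The remaining terms total at most $8t$ in absolute value. Hence the covariance is at least $ct\log(1/t)$ for small $t$. By Lemma 5, every plan satisfies
$$G+\varepsilon I_*\ge2\sqrt{\varepsilon GI_*}\ge c\sqrt\varepsilon\,t\log(1/t).$$
Taking the infimum over plans completes the proof. ∎
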